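# On the rate of asymptotic optimality of Merton's strategies for discretely observed diffusion markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of Merton's expected utility is lost when random market coefficients must be inferred from quotes sampled with time step $h$. The market is a uniformly elliptic diffusion with smooth bounded coefficients. The utility is power or logarithmic, and the portfolio proportions are bounded (long-only if relative risk aversion is at least one). Using iterated quadratic covariations, we attach to the optimal strategy a number $k$, its *depth*. For $k\ge1$, every strategy loses at least a constant times $h^{2^{-k}}$. Under a global identifiability condition, an explicit plug-in strategy attains this order. Each of the rates $h^{1/2},h^{1/4},h^{1/8},\dots$ occurs for a single stock with totally unhedgeable coefficients, where Merton's myopic strategy is optimal in continuous time. For generic totally unhedgeable markets with $p\ge4$ stocks and $d\ge p$ hidden factors on a torus, continuous prices reveal all the factors, yet the loss lies between constant multiples of $h^{\theta}$ and $h^{\theta/8}$, where $\theta=\log p/\log d$.

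## 1 Introduction

Merton's strategy [18] uses only the current appreciation rates and volatilities. For power utility it remains optimal when these coefficients are random and independent of the noise that drives the prices. This is the "totally unhedgeable" case of Karatzas and Shreve [15, Chapter 6]. Since prices are recorded at discrete times, one would like to know how much of this optimal performance is available in practice.

Rodkina and Dokuchaev [22] considered this question for nonrandom coefficients. They proved that the discretized Merton strategy is asymptotically optimal among bounded nonrandom strategies, and their simulations indicate that weekly adjustments are enough. Rogers [23] studied infrequent rebalancing for constant coefficients, and Bäuerle, Urban and Veraart [2] allowed an unknown drift. Ekren, Liu and Muhle-Karbe [8] found a discretization loss of order $h$ for a local mean-variance criterion with observed diffusion factors. General convergence theorems for optimal values are due to Bayraktar, Dolinsky and Guo [3] and to Kreps and Schachermayer [16].

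Random coefficients create a further difficulty. A continuously observed price reveals its volatility through the quadratic variation. The path of the volatility then reveals the volatility of volatility, and so on; see Crisan, Kouritzin and Xiong [7] for the use of quadratic variation in filtering. Hence Merton's strategy may be implementable in continuous time although none of the coefficients is quoted. A time series of prices gives this information only approximately.

In the present paper we determine the cost of this approximation. We consider uniformly elliptic diffusion markets with smooth bounded coefficients, constant relative risk aversion, and bounded proportions. The numbers of stocks and factors and their correlations are arbitrary. The depth $k$ of the optimal strategy is the number of times that quadratic covariations must be taken before this strategy is determined locally. Our results are as follows.

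1. If $1\le k<\infty$, the loss is at least of order $h^{2^{-k}}$. If $k=\infty$, it does not vanish.
2. If the covariations of order at most $k$ determine the strategy globally, in a weighted Lipschitz sense, then the order $h^{2^{-k}}$ is attained. With $N$ observations, about $N^{2^{-k}}$ trades suffice.
3. Every finite depth occurs for one stock with totally unhedgeable coefficients.
4. Slow convergence is typical. For generic totally unhedgeable markets with at least four stocks and periodic coefficients, the identifiability condition holds at an explicit order. The exponent is then determined within a factor of two by the numbers of stocks and factors, and exactly for explicit ranges of these numbers.

The first steps of this hierarchy are known in statistics. Nelson and Foster [21] analysed volatility filters with error of order $h^{1/4}$. Hoffmann [12] and Vetter [26] obtained the rate $N^{-1/4}$ for parametric and integrated volatility of volatility. Gloter and Jacod [9] and Munk and Schmidt-Hieber [19] showed that observation noise halves the exponent in volatility estimation. To our knowledge, the rates at arbitrary depth, their intrinsic description for general elliptic systems, and their consequences for optimal investment are new. Our lower bound is not a minimax statement: it holds in each fixed model, for an investor who knows the model. The definition of depth is modelled on the observability rank condition of Hermann and Krener [11]. The genericity result is an analogue for diffusions of the theorems of Aeyels [1] and Takens [25].

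These rates do not contradict the favourable conclusions of [22] and [8]. There the current coefficients are known to the investor, which corresponds to depth zero.

## 2 Problem setting

Let $W$ be a Wiener process in $\mathbf R^{n+d}$ with filtration $(\mathcal F_t)$. The state of the market satisfies
$$
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\in[0,T],\tag{2.1}
$$
where $X_0\in\mathbf R^{n+d}$ is nonrandom.

**Assumption 2.1.** The functions $\mu$ and $\sigma$ belong to $C_b^\infty$, that is, they are bounded together with all their derivatives. The matrix $A=\sigma\sigma^\top$ is uniformly positive definite.

The first $n$ coordinates of $X$ are quoted, and the other $d$ are hidden factors. The first $p\le n$ coordinates are logarithms of discounted stock prices, $S^l=e^{X^l}$. Let $\Sigma$ be the upper left $p\times p$ block of $A$, and let $a^l=\mu^l+\Sigma^{ll}/2$ be the appreciation rates.

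Quotes arrive with step $h=T/N$, so the investor's information is
$$
\mathcal G_t=\sigma\{X^l_{ih}:\ l\le n,\ ih\le t\}.
$$
Trading takes place at the dates $\tau_i=\min(i\Delta,T)$, where $\Delta\le T$ is a multiple of $h$.

Fix $\alpha<1$. For $w>0$, let $U(w)=w^\alpha/\alpha$, or $U(w)=\log w$ if $\alpha=0$. For $0<\alpha<1$ we follow [22] and put $U(w)=Lw$ for $w\le0$, with a fixed $L>0$.

Fix also a compact set $K\subset\mathbf R^p$. If $\alpha\le0$, we require $K\subset\{u\ge0,\ \sum_lu^l\le1\}$, which excludes bankruptcy.

**Definition 2.1.** An admissible strategy is a sequence of $\mathcal G_{\tau_i}$-measurable vectors $u_i\in K$. Its wealth is given by $V_0=1$ and
$$
V_{\tau_{i+1}}=V_{\tau_i}\Bigl(1+\sum_{l=1}^pu_i^l\bigl(S^l_{\tau_{i+1}}/S^l_{\tau_i}-1\bigr)\Bigr).\tag{2.2}
$$

We consider the problem
$$
\text{Maximize}\quad \mathbf E\,U(V_T)\quad\text{over admissible strategies},\tag{2.3}
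$$
and denote its value by $J(h,\Delta)$.

Below, $c$ and $C$ are positive constants that do not depend on $h$, $\Delta$ or the strategy. They may depend on the model, $T$, $U$ and $K$. We write $\|\cdot\|_\gamma$ for the norm in $L^\gamma(\Omega)$, and $\asymp$ for a two-sided bound up to such constants as $h\to0$.

## 3 Optimal portfolio selection and the main results

Let $J^*$ be the optimal expected utility for continuous trading with bounded $(\mathcal F_t)$-progressive proportions. The Bellman equation reduces to
$$
\partial_t\Theta+\mu^\top\nabla\Theta+\tfrac12\operatorname{tr}(A\nabla^2\Theta)+\tfrac\alpha2\nabla\Theta^\top A\nabla\Theta+\frac{\hat a^\top\Sigma^{-1}\hat a}{2(1-\alpha)}=0,\qquad\Theta(T,\cdot)=0,\tag{3.1}
$$
where $\hat a^l=a^l+\alpha(A\nabla\Theta)^l$ for $l\le p$. By [17, Theorem V.8.1], this equation has a solution in the parabolic Hölder space $H^{2+\beta,1+\beta/2}(\mathbf R^{n+d}\times[0,T])$, $0<\beta<1$. The optimal proportions are $u^*(t,X_t)$, where
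$$
u^*=\frac1{1-\alpha}\Sigma^{-1}\hat a;\tag{3.2}
$$
see (A.2) below. The function $u^*$ is bounded and $\frac12$-Hölder in $t$, and it has a bounded continuous gradient in $x$.

We call the market *totally unhedgeable* if $n=p$, the coefficients depend only on the hidden coordinates $Y$, and $\sigma$ is block diagonal with respect to $X=(\log S,Y)$. Then $\Theta$ depends only on $(t,y)$, and (3.2) is Merton's myopic strategy $\Sigma^{-1}a/(1-\alpha)$.

**Assumption 3.1.** The set $K$ contains all values of $u^*$.

For $0<\alpha<1$ this only requires $K$ to be large enough. Assumptions 2.1 and 3.1 are in force in all statements below. The loss caused by discretization is
$$
\mathcal R(h,\Delta)=J^*-J(h,\Delta),\qquad\mathcal R(h)=\mathcal R(h,h).
$$

Let $\Gamma(f,g)=\nabla f^\top A\nabla g$, so that $d\langle f(X),g(X)\rangle_t=\Gamma(f,g)(X_t)\,dt$. Define increasing finite families of functions by
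$$
\mathcal O_0=\{x^1,\dots,x^n\},\qquad\mathcal O_{j+1}=\mathcal O_0\cup\{\Gamma(f,g):f,g\in\mathcal O_j\}.\tag{3.3}
$$
Let $O_j(x)$ be the vector of the values of the functions in $\mathcal O_j$, and let $E_j(x)$ be the span of their gradients. Continuous observation of the quotes reveals $O_j(X_t)$ for every $j$.

A point is *regular* if the dimensions of $E_0,\dots,E_d$ are constant near it. Since rank is lower semicontinuous, the regular points form an open dense set.

**Definition 3.1.** The *depth* of $u^*$ is the least $k\in\{0,\dots,d\}$ such that $\nabla u^{*l}(t,x)\in E_k(x)$ for all $l\le p$, all $t$ and all regular $x$. If there is no such $k$, the depth is infinite.

**Theorem 3.1.** *Let $k$ be the depth of $u^*$.*

*(i) If $1\le k\le d$, then for all sufficiently small $h$ and all $\Delta\le h^{2^{-k}}$,*
$$
\mathcal R(h,\Delta)\ge c\,h^{2^{-k}}.
$$

*(ii) If $k=\infty$, then $\liminf_{h\to0}\mathcal R(h)>0$.*

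The upper bound uses a global form of the condition in Definition 3.1:
$$
|u^*(t,x)-u^*(t,x')|\le Ce^{C(|x|+|x'|)}\,|O_k(x)-O_k(x')|\qquad\text{for all }t,x,x'.\tag{I$_k$}
$$
Under (I$_k$), an investor who observes the quotes continuously attains $J^*$.

**Theorem 3.2.** *Suppose that* (I$_k$) *holds for an integer $k\ge0$. Then, for all sufficiently small $h$,*
$$
\mathcal R(h,\Delta)\le C\bigl(h^{2^{-k}}+\Delta\bigr).
$$
*This bound is achieved by evaluating $u^*$ at the estimate* (A.7). *In particular, if $k\ge1$ is also the depth of $u^*$, then*
$$
\mathcal R(h,\Delta)\asymp h^{2^{-k}}\qquad\text{uniformly for }h\le\Delta\le h^{2^{-k}}.
$$

All these exponents occur for Merton's myopic strategy. Let $\varsigma\in C_b^\infty(\mathbf R)$ satisfy $\varsigma\ge c$ and $\varsigma'(y)\ge ce^{-C|y|}$; an example is $2+\tanh y$. Consider the totally unhedgeable market
$$
\begin{aligned}
dS_t/S_t&=a(Y_t)\,dt+\varsigma(Y^1_t)\,dW^0_t,\\
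dY^j_t&=\mu_j(Y_t)\,dt+\varsigma(Y^{j+1}_t)\,dW^j_t,\qquad 1\le j<d,\\
dY^d_t&=\mu_d(Y_t)\,dt+dW^d_t .
\end{aligned}\tag{3.4}
$$

**Theorem 3.3.** *In the market* (3.4), *suppose that $a(y)/\varsigma(y^1)^2$ is not constant, and let $k$ be the largest index such that it depends on $y^k$. Then* (I$_k$) *holds, and $\mathcal R(h)\asymp h^{2^{-k}}$.*

The last theorem concerns typical markets. Put $q=p(p+1)/2$ and
$$
r_0=0,\quad r_{j+1}=q+\frac{r_j(r_j+1)}2;\qquad m_1=q,\quad m_{j+1}=\frac{m_j(m_j+1)}2-1.\tag{3.5}
$$

**Theorem 3.4.** *Consider totally unhedgeable markets with $p$ stocks, $d\ge1$ hidden factors, and fixed factor dynamics. Let $k=\min\{j:r_j\ge d\}$.*

*(i) For every $\Sigma$, and for every $a$ outside a closed hyperplane that depends on $\Sigma$, we have $\mathcal R(h)\ge c\,h^{2^{-k}}$ for small $h$.*

*(ii) Suppose that $p\ge4$ and that all coefficients are periodic, so that $Y$ lives on the torus $\mathbf T^d$. Let $k^+=\min\{j:m_j>2d\}$. Then $k^+\in\{k,k+1\}$. For $\Sigma$ in a $C^\infty$-open and dense set, the functions of $y$ in $\mathcal O_{k^+}$ define an embedding of $\mathbf T^d$, and $\mathcal R(h)\le Ch^{2^{-k^+}}$ for every $a$ and small $h$.*

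*Hence, in the setting of* (ii), *for such $\Sigma$ and for $a$ as in* (i), *we have $\mathcal R(h)\asymp h^{2^{-k}}$ whenever $2d<m_k$. For all $4\le p\le d$ and such $\Sigma$ and $a$,*
$$
c\,h^{\theta}\le\mathcal R(h)\le C\,h^{\theta/8},\qquad\theta=\frac{\log p}{\log d}.\tag{3.6}
$$

The proofs proceed as follows. We first show that the loss of a strategy is comparable with the square of its error in tracking $u^*$. We then construct an estimator of covariations whose output has the same form as its input, so that it can be iterated.

For the lower bound we displace the deepest factor. We then conceal the effect of this displacement at each of the shallower levels in turn, so that the quotes are unchanged. With the right time scales, every level costs a bounded amount of relative entropy. Finally, Theorem 3.4 follows from a count of dimensions in jet spaces.

## Appendix: proofs

Throughout, $h\le1$ and $\delta_j=h^{2^{-j}}$, so that $\delta_0=h$ and $\delta_j=\delta_{j+1}^2$.

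### A.1 Reduction to a tracking problem

Choose $\varepsilon_0>0$ such that the denominator in
$$
\Pi^l(u,y)=\frac{u^le^{y^l}}{1+\sum_{j\le p}u^j(e^{y^j}-1)}
$$
is at least $1/2$ for $u\in K$ and $|y|\le\varepsilon_0$. For other $y\in\mathbf R^p$, define $\Pi$ by first projecting $y$ onto this ball. Then $\Pi$ is bounded and Lipschitz in $y$, and $\Pi(u,0)=u$. For an admissible strategy and $t\in[\tau_i,\tau_{i+1})$, put
$$
\bar u_t=\Pi(u_i,\log S_t-\log S_{\tau_i}),\qquad e_t=|\bar u_t-u^*(t,X_t)|.
$$

**Lemma A.1.** *For every admissible strategy,*
$$
c\Bigl(\int_0^T\|e_t\|_1dt\Bigr)^2-Ce^{-c/\Delta}\le J^*-\mathbf EU(V_T)\le C\int_0^T\|e_t\|_4^2\,dt+Ce^{-c/\Delta}.\tag{A.1}
$$

*Proof.* Let $\bar V$ be the wealth obtained by continuous trading with proportions $\bar u$. If $|\log S_t-\log S_{\tau_i}|<\varepsilon_0$ throughout every trading period, then $\bar u$ consists of the actual proportions of the portfolio (2.2), and $\bar V_T=V_T$. By the exponential martingale inequality, this event fails with probability at most $Ce^{-c/\Delta}$.

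Both $U(\bar V_T)$ and $U(V_T)$ are bounded in $L^2$. For $\bar V$ this follows from the boundedness of the proportions. The same argument applies to $V$ if $\alpha\le0$, because its proportions stay in the simplex. If $\alpha>0$, it follows from $\mathbf E[V_{\tau_{i+1}}^2|\mathcal F_{\tau_i}]\le(1+C\Delta)V_{\tau_i}^2$. The Cauchy–Schwarz inequality now gives $|\mathbf EU(V_T)-\mathbf EU(\bar V_T)|\le Ce^{-c/\Delta}$.

Let $\vartheta=\sigma^\top(\bar u+\nabla\Theta)$, where $\bar u$ is extended by zeros, and let
$$
\Lambda=\frac{1-\alpha}2\int_0^T(\bar u-u^*)^\top\Sigma(\bar u-u^*)\,dt .
$$
Both $\vartheta$ and $\Lambda$ are bounded. With $\Theta_0=\Theta(0,X_0)$, Itô's formula and (3.1) give
$$
\log\bar V_T=\Theta_0+\int_0^T\vartheta^\top dW-\frac\alpha2\int_0^T|\vartheta|^2dt-\Lambda .
$$
Let $\mathcal E$ be the terminal value of the stochastic exponential of $\alpha\int\vartheta^\top dW$. Then
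$$
U(e^{\Theta_0})-\mathbf EU(\bar V_T)=e^{\alpha\Theta_0}\,\mathbf E\Bigl[\mathcal E\,\frac{1-e^{-\alpha\Lambda}}\alpha\Bigr],\tag{A.2}
$$
where the fraction means $\Lambda$ if $\alpha=0$. This identity holds for all bounded progressive proportions. Hence $u^*$ is optimal and $J^*=U(e^{\Theta_0})$.

The right side of (A.2) lies between constant multiples of $\mathbf E[\mathcal E\Lambda]$, and
$$
\frac{(\mathbf E\sqrt\Lambda)^2}{\mathbf E[\mathcal E^{-1}]}\le\mathbf E[\mathcal E\Lambda]\le\|\mathcal E\|_2\|\Lambda\|_2 .
$$
It remains to note that $\sqrt\Lambda\ge c\int_0^Te_t\,dt$ and $\|\Lambda\|_2\le C\int_0^T\|e_t\|_4^2\,dt$. ∎

### A.2 Iterated estimation of covariations

In this subsection, $O(\varepsilon)$ denotes a random quantity whose $L^\gamma$ norm is at most $C_\gamma\varepsilon$ for every $\gamma<\infty$, uniformly in the time variables and in $h$.

We call a $(\mathcal G_t)$-adapted process $Z$ a *$\delta$-record* of a function $f$ if
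$$
Z_t=\int_0^tf(X_s)\,ds+\int_0^t\kappa_s^\top dW_s+R_t,\qquad\kappa_t=O(\delta),\quad R_t-R_s=O\bigl(\delta^2+\delta|t-s|\bigr),\tag{A.3}
$$
where $\kappa$ is $(\mathcal F_t)$-progressive.

The next estimator is of the two-scale, pre-averaging type introduced in [27] and [14]. Mykland and Zhang [20] applied second differences of this kind to integrated estimators. What we need is that it reproduces the form (A.3), with no regularity assumption on $\kappa$.

**Lemma A.2.** *Let $f,g\in\mathcal O_j$ have $\delta$-records $Z^f,Z^g$, where $\delta\le1$. Put $G^{f,\ell}_r=Z^f_r-2Z^f_{r-\ell}+Z^f_{r-2\ell}$, and define $G^{g,\ell}$ in the same way. Then*
$$
Z_t=\frac1{4\delta^3}\int_{4\delta}^{\max(t,4\delta)}\bigl(G_r^{f,2\delta}G_r^{g,2\delta}-2G_r^{f,\delta}G_r^{g,\delta}\bigr)dr\tag{A.4}
$$
*is a $\sqrt\delta$-record of $\Gamma(f,g)$.*

*Proof.* Fix $\ell\in\{\delta,2\delta\}$. Let $\phi=\mathbf 1_{[0,\ell)}-\mathbf 1_{[\ell,2\ell)}$ and $\Phi(r)=\int_0^r\phi$. Both vanish outside $[0,2\ell]$, and
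$$
\int\phi^2=2\ell,\qquad\int\Phi^2=\tfrac23\ell^3,\qquad\int\Phi\phi=0.\tag{A.5}
$$

The process $f(X)$ has a bounded drift and the bounded diffusion vector $\beta^f=(\sigma^\top\nabla f)(X)$. Define
$$
\eta^{f,r}_s=\Phi(r-s)\beta^f_s+\phi(r-s)\kappa^f_s,\qquad M^{f,r}_t=\int_0^t(\eta_s^{f,r})^\top dW_s .
$$
Then $\eta^{f,r}_s=O(\delta)$, and it vanishes unless $r-2\ell\le s\le r$. By the Burkholder inequality, $M_t^{f,r}=O(\delta^{3/2})$.

For $r\ge2\ell$, integration by parts gives $\int\phi(r-s)f(X_s)\,ds=\int\Phi(r-s)\,df(X_s)$. Together with (A.3), this shows that $G_r^{f,\ell}=M_r^{f,r}+O(\delta^2)$. Therefore
$$
G_r^{f,\ell}G_r^{g,\ell}=M_r^{f,r}M_r^{g,r}+O(\delta^{7/2}).
$$

Itô's formula, the stochastic Fubini theorem and (A.5) yield
$$
\int_0^\infty M_t^{f,r}M_t^{g,r}\,dr=\int_0^t\Bigl(\tfrac23\ell^3\,\Gamma(f,g)(X_s)+2\ell\,(\kappa_s^f)^\top\kappa_s^g\Bigr)ds+\int_0^t\lambda_s^\top dW_s,\tag{A.6}
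$$
where
$$
\lambda_s=\int_s^{s+2\ell}\bigl(M_s^{f,r}\eta_s^{g,r}+M_s^{g,r}\eta_s^{f,r}\bigr)dr=O(\delta^{7/2}).
$$
We have $M_t^{f,r}=M_r^{f,r}$ for $r\le t$, and $M_t^{f,r}=0$ for $r\ge t+2\ell$. Hence the left side of (A.6) equals $\int_{4\delta}^{\max(t,4\delta)}M_r^{f,r}M_r^{g,r}\,dr+O(\delta^4)$.

Take (A.6) with $\ell=2\delta$ and subtract twice (A.6) with $\ell=\delta$. The terms containing $(\kappa^f)^\top\kappa^g$ cancel, and the coefficient of $\Gamma(f,g)$ becomes $4\delta^3$. Thus
$$
Z_t=\int_0^t\Gamma(f,g)(X_s)\,ds+\int_0^tO(\delta^{1/2})\,dW_s+\int_0^tO(\delta^{1/2})\,ds+O(\delta).
$$
This is (A.3) with $\sqrt\delta$ in place of $\delta$. ∎

**Proof of Theorem 3.2.** Let $[t]$ be the last observation date not exceeding $t$. For $l,j\le n$, the processes
$$
\int_0^tX^l_{[s]}\,ds\qquad\text{and}\qquad\sum_{0<ih\le t}(X^l_{ih}-X^l_{ih-h})(X^j_{ih}-X^j_{ih-h})
$$
are $\sqrt h$-records of $x^l$ and of $\Gamma(x^l,x^j)$. This follows from $X_s-X_{[s]}=O(\sqrt h)$ and, for the second process, from Itô's product formula on each interval of the grid.

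A record with a smaller parameter is also a record with a larger one. By Lemma A.2 and induction, $O_k$ has a $\delta_k$-record $Z$ for every $k\ge1$. For $t\ge\delta_k$, put $\hat O_t=(Z_t-Z_{t-\delta_k})/\delta_k$. By (A.3),
$$
\hat O_t=O_k(X_t)+O(\delta_k^{1/2}).
$$
For $k=0$ the same bound holds with $\hat O_t=O_0(X_{[t]})$. Note that $\hat O$ does not use the coefficients of the model.

Choose measurably
$$
\hat X_t\in\operatorname*{arg\,min}_x\Bigl(|O_k(x)-\hat O_t|+\delta_k^{1/2}e^{|x|}\Bigr).\tag{A.7}
$$
The variable $\zeta=\delta_k^{-1/2}|O_k(X_t)-\hat O_t|+e^{|X_t|}$ is $O(1)$. Comparing the minimum in (A.7) with the value at $x=X_t$, we obtain
$$
e^{|\hat X_t|}\le\zeta,\qquad|O_k(\hat X_t)-O_k(X_t)|\le2\delta_k^{1/2}\zeta .
$$
By (I$_k$), it follows that $u^*(t,\hat X_t)-u^*(t,X_t)=O(\delta_k^{1/2})$.

Take $u_i=u^*(\tau_i,\hat X_{\tau_i})$ for $\tau_i\ge\delta_k$, and any fixed point of $K$ at earlier dates. Then $\|e_t\|_4^2\le C(\delta_k+\Delta)$ for $t\ge\delta_k+\Delta$, and $e_t$ is bounded at earlier times. Lemma A.1 gives the upper bound. The two-sided bound follows from Theorem 3.1, which we prove next. ∎

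### A.3 The lower bound

#### A.3.1 Comparison with a Gaussian chain

We write $\mathrm{KL}$ for relative entropy. The following estimate is a variant of the entropy method of Bogachev, Röckner and Shaposhnikov [5].

**Lemma A.3.** *Let $d\Xi=\nu(\Xi)\,dt+b(\Xi)\,dW$, where $\nu,b\in C_b^\infty$ and $B=bb^\top$ is uniformly positive definite. Let*
$$
z_{i+1}=z_i+\sqrt h\,b(z_i)\xi_{i+1},\qquad z_0=\Xi_0,\tag{A.8}
$$
*where the $\xi_i$ are independent standard normal vectors. Then the laws of $(\Xi_{ih})_{i\le m}$ and $(z_i)_{i\le m}$ differ by at most $C\sqrt{mh}$ in total variation, uniformly in the starting point.*

*Proof.* For $\varphi\in C_b^\infty$, the function $\Psi(r,y)=\log\mathbf E_ye^{\varphi(\Xi_{h-r})}$ has bounded derivatives and satisfies
$$
\partial_r\Psi+\nu^\top\nabla\Psi+\tfrac12\operatorname{tr}(B\nabla^2\Psi)+\tfrac12\nabla\Psi^\top B\nabla\Psi=0 .
$$
Let $n_r$ be the density of $\mathcal N(z,rB(z))$. Then
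$$
\frac d{dr}\int\Psi n_r\,dy=\int\Bigl[\tfrac12\operatorname{tr}\bigl((B(z)-B(y))\nabla^2\Psi\bigr)-\nu^\top\nabla\Psi-\tfrac12\nabla\Psi^\top B\nabla\Psi\Bigr]n_r\,dy .
$$
Integrate the first term by parts. Since $|B(z)-B(y)|\le C|y-z|$ and $|\nabla\log n_r|\le C|y-z|/r$, the right side is at most
$$
\int\Bigl[C\Bigl(1+\frac{|y-z|^2}r\Bigr)|\nabla\Psi|-c|\nabla\Psi|^2\Bigr]n_r\,dy\le C\int\Bigl(1+\frac{|y-z|^2}r\Bigr)^2n_r\,dy\le C .
$$
Hence $\int\varphi n_h-\log\mathbf E_ze^{\varphi(\Xi_h)}\le Ch$, where $C$ does not depend on $\varphi$ or $z$.

By the Donsker–Varadhan formula, one step of (A.8) has relative entropy at most $Ch$ with respect to one step of the sampled diffusion. The chain rule and Pinsker's inequality complete the proof. ∎

#### A.3.2 Two paths with the same quotes

Filtering errors are classically bounded from below by perturbing the hidden path; see Bobrovsky and Zakai [4]. Here a perturbation of one factor changes the quadratic variation of the preceding one, so it has to be carried through all the levels.

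**Lemma A.4.** *Let $\psi(t,x)$ and its gradient in $x$ be continuous. Let $t_*\in(0,T)$, and let $x_*$ be regular. Suppose that $\nabla\psi(t_*,x_*)\notin E_{k-1}(x_*)$, where $1\le k\le d$. Then there is an open interval $I\ni t_*$ such that, for small $h$, every observation date $t\in I$ and every $\mathcal G_t$-measurable $\hat\psi$,*
$$
\mathbf P\bigl(|\hat\psi-\psi(t,X_t)|\ge c\,\delta_k^{1/2}\bigr)\ge c.\tag{A.9}
$$
*If $\nabla\psi(t_*,x_*)\notin E_d(x_*)$, then* (A.9) *holds with $\delta_k$ replaced by $1$.*

*Proof.* **Step 1: coordinates.** Put $z^0=(x^1,\dots,x^n)$. For $1\le j<k$, choose a block $z^j$ of functions from $\mathcal O_j$ such that the gradients of $z^0,\dots,z^j$ form a basis of $E_j$ near $x_*$. Empty blocks are allowed. Complete these functions to a coordinate system by a block $z^k$.

We work in a small coordinate cube $Q$ centred at $x_*$. By hypothesis, there is a unit vector $v$ in the block $z^k$ such that $\partial_v\psi\ge c_1>0$ on $I\times Q$, provided $I$ and $Q$ are small. We take the closure of $I$ inside $(0,T)$.

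For $j<k$, every function in $\mathcal O_j$ depends in $Q$ only on $z^0,\dots,z^j$. By (3.3), the diffusion matrix of $(z^0,\dots,z^j)$ therefore depends only on $z^0,\dots,z^{j+1}$. Let $b(z)$ be the lower triangular Cholesky factor of the full diffusion matrix in these coordinates. Each leading block of $b$ is determined by the corresponding leading block of $bb^\top$. Consequently,
$$
\text{for }j<k,\text{ the block row }b^j\text{ depends only on }z^0,\dots,z^{j+1}.\tag{A.10}
$$

Extend $b$ and the drift to the whole space by composing them with a smooth coordinatewise cutoff that maps into $Q$ and is the identity on $\frac12Q$. This preserves (A.10), and the extended coefficients satisfy the assumptions of Lemma A.3.

**Step 2: a short window.** Put $m=\lceil\delta_k/h\rceil$ and $\delta=mh\in[\delta_k,2\delta_k]$. By ellipticity, the probability that $X_s$ lies in the open cube $\frac14Q$ is positive for $s>0$. It is also lower semicontinuous in $s$. Hence the event $\{X_{t-\delta}\in\frac14Q\}$ has probability at least $c$ for $t\in I$ and small $h$.

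We condition on $\mathcal F_{t-\delta}$ and work on this event. Then $\hat\psi$ is a function of the next $m$ observed values of $z^0$.

The process leaves $\frac12Q$ during $[t-\delta,t]$ with probability $o(1)$. Until that exit it has the law of the diffusion with the extended coefficients, by local uniqueness for the martingale problem [24]. By Lemma A.3, we may therefore replace the sampled process by the chain (A.8), with an error $o(1)$ in total variation. Here and below, $o(1)$ refers to $\delta\to0$ and is uniform in $h\le\delta$ and in the starting point.

**Step 3: the coupling.** Fix $\varepsilon\in(0,1)$. Using the same vectors $\xi_i$, define
$$
z'_0=z_0,\qquad z'_{i+1}=z'_i+h\pi_i+\sqrt h\,b'_i\,\xi_{i+1},\qquad D_i=z_i'-z_i .
$$
The block row $0$ of $b_i'$ is $b^0(z_i)$, and its other block rows are $b^j(z_i')$. The control $\pi$ is
$$
\pi_i^0=0,\qquad\pi_i^j=-D_i^j/\delta_j\quad(1\le j<k),\qquad\pi_i^k=\varepsilon\delta^{-1/2}v .
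$$
Then $D^0\equiv0$, so the two paths produce identical quotes.

Let $w_j=\max_{i\le m}\mathbf E|D_i^j|^2$. The constants below do not depend on $\varepsilon$. For $1\le j<k$, property (A.10) gives
$$
\mathbf E|D^j_{i+1}|^2\le(1-h/\delta_j)^2\,\mathbf E|D_i^j|^2+Ch(w_1+\dots+w_{j+1}).
$$
Hence $w_j\le C\delta_j(w_1+\dots+w_{j+1})$. For small $h$, induction in $j$ yields
$$
w_j\le C\delta_jw_{j+1},\qquad1\le j<k.\tag{A.11}
$$

The sequence $D_i^k-ih\varepsilon\delta^{-1/2}v$ is a martingale with second moment at most $C\delta(w_1+\dots+w_k)\le C\delta w_k$. It follows that $w_k\le2\varepsilon^2\delta$ and
$$
\mathbf E|D_m-\varepsilon\delta^{1/2}v|^2\le C\varepsilon^2\delta^2.\tag{A.12}
$$
Since $\delta_j=\delta_{j+1}^2$, inequality (A.11) also gives
$$
\frac{w_j}{\delta_j^2}\le C\frac{w_k}{\delta_k^2}\le C\frac{\varepsilon^2}\delta,\qquad1\le j\le k.\tag{A.13}
$$

**Step 4: the entropy cost.** The matrices $b_i'$ are bounded and lower triangular, with diagonal entries bounded away from zero. Thus $z'_0,\dots,z'_i$ determine $\xi_1,\dots,\xi_i$. The conditional law of $z'_{i+1}$ given its own past is therefore $\mathcal N(z_i'+h\pi_i,\,hb_i'b_i'^{\top})$.

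The relative entropy of this law with respect to the transition law of (A.8) from $z_i'$ is at most
$$
C\bigl(h|\pi_i|^2+|b^0(z_i)-b^0(z_i')|^2\bigr)\le C\bigl(h|\pi_i|^2+|D_i^1|^2\bigr).\tag{A.14}
$$
Summing over $i<m$ and using $h=\delta_1^2$ and (A.13), we obtain
$$
\mathrm{KL}\bigl(\mathrm{Law}(z')\,\|\,\mathrm{Law}(z)\bigr)\le C\delta\Bigl(\frac{\varepsilon^2}\delta+\sum_{j=1}^k\frac{w_j}{\delta_j^2}\Bigr)\le C\varepsilon^2 .
$$
Fix $\varepsilon$ so small that the two laws differ by at most $1/4$ in total variation.

**Step 5: conclusion.** Let $\rho=c_1\varepsilon\delta^{1/2}/4$. By (A.12), with probability $1-o(1)$ the points $z_m$, $z_m'$ and $z_m+\varepsilon\delta^{1/2}v$ lie in $Q$, and
$$
\psi(t,z_m')-\psi(t,z_m)\ge2\rho .
$$
The estimator takes the same value on both paths, so it errs by at least $\rho$ on one of them. The two error probabilities have sum at least $1-o(1)$ and differ by at most $1/4$. Hence each is at least $3/8-o(1)$. By Step 2, this proves (A.9).

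**Step 6: the last assertion.** If $\nabla\psi(t_*,x_*)\notin E_d(x_*)$, then $\dim E_d<n+d$. Since $\dim E_0=n$, we have $E_j=E_{j+1}$ near $x_*$ for some $j<d$. Let $z^0$ now consist of $x^1,\dots,x^n$ and further functions from $\mathcal O_j$, with gradients forming a basis of $E_j$. Complete it by a block $z^1$, and repeat the argument with $k=1$.

This time $b^0$ depends on $z^0$ alone. The term $b^0(z_i)-b^0(z_i')$ in (A.14) vanishes, so the entropy is at most $C\varepsilon^2$ for every $\delta=mh$. For $k=1$, no other step requires a relation between $\delta$ and $h$. We may therefore take $\delta\in[\delta_*,2\delta_*]$ with a small fixed $\delta_*$. ∎

**Proof of Theorem 3.1.** Let the depth be $k\in\{1,\dots,d\}$. Some component $\psi=u^{*l}$ satisfies the hypothesis of Lemma A.4, and by continuity we may take $t_*\in(0,T)$.

For any admissible strategy, $\bar u_{ih}$ is $\mathcal G_{ih}$-measurable. Hence $\|e_{ih}\|_1\ge c\delta_k^{1/2}$ for $ih\in I$. For $t\in[ih,ih+h)$ we have $\|e_t-e_{ih}\|_1\le C\sqrt h=o(\delta_k^{1/2})$. Therefore $\int_0^T\|e_t\|_1\,dt\ge c\delta_k^{1/2}$ for small $h$.

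Since $e^{-c/\Delta}\le e^{-c/\delta_k}=o(\delta_k)$, Lemma A.1 proves (i). Part (ii) follows in the same way from the last assertion of Lemma A.4. ∎

### A.4 Proof of Theorem 3.3

By induction, the functions in $\mathcal O_j$ depend only on $\log S$ and $y^1,\dots,y^j$. The derivative $\partial u^*/\partial y^k$ is nonzero on an open set, and this set contains a regular point. Thus the depth is at least $k$.

Let $f_1=\varsigma(y^1)^2$ and, for $j<k$,
$$
f_{j+1}=\Gamma(f_j,f_j)=\sum_{i\le j}(\partial_if_j)^2\,\varsigma(y^{i+1})^2 .
$$
Then $f_j\in\mathcal O_j$ and $\partial_{j+1}f_{j+1}=(\partial_jf_j)^2(\varsigma^2)'(y^{j+1})$. By induction, $\partial_jf_j\ge ce^{-C|y|}$. All derivatives of $f_j$ are bounded, so the mean value theorem gives
$$
|y^j-\tilde y^j|\le Ce^{C(|y|+|\tilde y|)}\Bigl(|f_j(y)-f_j(\tilde y)|+\sum_{i<j}|y^i-\tilde y^i|\Bigr).
$$
Applying this for $j=1,\dots,k$ proves (I$_k$). Theorems 3.1 and 3.2 now give the rate. ∎

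### A.5 Generic markets

#### A.5.1 An embedding lemma

We use two forms of Thom's transversality theorem [10, Theorems II.4.9 and II.4.13], for maps $F\in C^\infty(\mathbf T^d,\mathbf R^q)$.

- Given a submanifold of a jet space of codimension greater than $d$, the jets of $F$ avoid it for a residual set of $F$.
- Given a submanifold of pairs of jets of codimension greater than $2d$, the pairs of jets of $F$ at distinct points avoid it for a residual set of $F$.

**Lemma A.5.** *Let $q\ge10$, and let $\Gamma(f,g)=\nabla f^\top B\nabla g$, where $B$ is a smooth positive definite matrix function on $\mathbf T^d$. The expressions of level $1$ are the components of $F$. The expressions of level $j+1$ are the $\Gamma(f,g)$ with $f,g$ of level $j$. For an open dense set of $F$, the expressions of levels at most $k^+$ define an embedding of $\mathbf T^d$.*

*Proof.* **Symbols.** Let $\mathcal J^j$ be the space of $j$-jets. An expression $f$ of level $j$ is a smooth function on $\mathcal J^{j-1}$. Its *symbol* $s_f\in\mathrm{Sym}^{j-1}\mathbf R^d\otimes\mathbf R^q$ is its derivative with respect to the variable $D^{j-1}F$. Put $v_f=B\nabla f$, which is a function on $\mathcal J^j$.

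For $f,g$ of level $j$ and $w\in\mathbf R^d$, the chain rule gives
$$
\partial_wf=\langle D^jF,\,w\,s_f\rangle+\text{a function on }\mathcal J^{j-1},\qquad s_{\Gamma(f,g)}=v_g\,s_f+v_f\,s_g .\tag{A.15}
$$
The products are taken in the symmetric algebra.

**Cells.** A *cell of level $j$* is a submanifold of $\mathcal J^{j-1}$ equipped with:

- a smoothly varying subspace $H\subset\mathbf R^d$ of constant dimension, spanned by vectors $v_g$ of expressions of levels below $j$;
- expressions $f_1,\dots,f_M$ of level $j$ whose symbols are linearly independent and lie in $\mathrm{Sym}^{j-1}H\otimes\mathbf R^q$.

The space $\mathcal J^0$ is a cell of level $1$, with $H=0$ and $M=q$. We show that the part of $\mathcal J^j$ lying over a cell of level $j$ is covered by finitely many cells of level $j+1$.

Let $w$ run through a local frame of the $B^{-1}$-orthogonal complement of $H$. The products $w\,s_{f_i}$ are linearly independent. By (A.15), the matrix $(\partial_wf_i)=(w^\top B^{-1}v_{f_i})$ is therefore a surjective affine function of $D^jF$. The set where it has rank $\rho$ is a submanifold of $\mathcal J^j$ of codimension at least
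$$
(M-\rho)(d-\dim H^+),\qquad H^+=H+\operatorname{span}\{v_{f_i}\},\quad\dim H^+=\dim H+\rho.\tag{A.16}
$$

Cover this set by the relatively open subsets on which a specified collection of $\rho$ vectors $v_{f_i}$ is independent modulo $H$. After relabelling, these are the first $\rho$ vectors. Consider the expressions $\Gamma(f_i,f_l)$ with $i\le\rho$ and $i\le l\le M$. Their number is
$$
M^+=\rho M-\rho(\rho-1)/2,\tag{A.17}
$$
and their symbols lie in $\mathrm{Sym}^jH^+\otimes\mathbf R^q$.

These symbols are independent. Indeed, a linear relation among them has the form $\sum_{i,l}c_{il}v_{f_i}s_{f_l}=0$, where $(c_{il})$ is symmetric and $c_{il}=0$ for $i,l>\rho$. Reducing modulo $\mathrm{Sym}^jH\otimes\mathbf R^q$ gives $\sum_ic_{il}v_{f_i}\in H$ for each $l$. For $l>\rho$ this forces $c_{il}=0$ for all $i$. By symmetry, it then forces the same for $l\le\rho$. Thus we have obtained cells of level $j+1$.

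**Growth of the cells.** Discard every set for which (A.16) exceeds $d$; a generic $F$ avoids these sets. Along a chain of the remaining cells, denote the successive values of $M$ and $\rho$ by $M_j$ and $\rho_j$, and put $d_j=\rho_1+\dots+\rho_j$. We claim that $M_j>2d$ for some $j\le k^+$.

As long as $d_j<d/2$, the inequality $(M_j-\rho_j)(d-d_j)\le d$ forces $\rho_j\ge M_j-1$. Then (A.17) and (3.5) give $M_{j+1}\ge m_{j+1}$. This proves the claim if $d_j<d/2$ for all $j<k^+$.

Otherwise, let $i<k^+$ be the first index with $d_i\ge d/2$. Then $\rho_i\ge1$, and $\rho_j\ge9$ for $j<i$. For $1\le\rho\le M$, formula (A.17) gives $M^+\ge M(\rho+1)/2$. Hence
$$
M_{i+1}\ge q\prod_{j\le i}\frac{\rho_j+1}2\ge\frac{q\,d_i}2\ge\frac{qd}4>2d .
$$
The second inequality uses $xy\ge x+y$ for $x,y\ge2$ on the first $i-1$ factors, and $xy\ge x+y-1$ for $x,y\ge1$ on the last. The claim follows.

**Embedding.** For generic $F$, the jet at every point thus lies in a cell of some level $j\le k^+$ with $M>2d$. Over such a cell, $H^+\ne\mathbf R^d$ makes (A.16) at least $M-d>d$. So generically $H^+=\mathbf R^d$, and the expressions define an immersion.

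On the open subset of $\mathcal J^{j-1}$ where the symbols of $f_1,\dots,f_M$ are independent, the map $(f_1,\dots,f_M)$ is a submersion. Consider the pairs of jets whose first member lies in this subset and on which these expressions take equal values. They form a submanifold of codimension $M>2d$. So generically the immersion is injective.

Only finitely many residual conditions have been imposed, which proves density. Embeddings of a compact manifold form a $C^1$-open set [13], which proves openness. ∎

#### A.5.2 Proof of Theorem 3.4

(i) In a totally unhedgeable market, $\Gamma(x^l,x^j)=\Sigma^{lj}$ for $l,j\le p$, and $\Gamma(x^l,f)=0$ for every function $f$ of $y$. Hence $\mathcal O_j$ consists of $x^1,\dots,x^p$ and at most $r_j$ nonzero functions of $y$.

Since $r_{k-1}<d$, at a regular point $x_*$ there is a nonzero direction $v$ in the factor space that is orthogonal to $E_{k-1}(x_*)$. The continuous linear functional $a\mapsto\partial_v(\Sigma^{-1}a)^1(x_*)$ is nonzero, also on periodic functions. Outside its kernel the depth is at least $k$, and Theorem 3.1 applies.

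(ii) Apply Lemma A.5 with $F$ the vector of the $q\ge10$ distinct entries of $\Sigma$. An embedding of a compact manifold has a Lipschitz inverse. Hence (I$_{k^+}$) holds for every periodic $a$, and Theorem 3.2 applies.

Since $m_j\le r_j$, we have $k^+\ge k$. Next, $m_2>2r_1$. If $m_{j+1}\ge2r_j+1$ with $j\ge1$, then
$$
m_{j+2}\ge2r_j^2+3r_j>2r_{j+1}.
$$
Thus $m_{k+1}>2r_k\ge2d$, and $k^+\le k+1$.

Finally, $r_j^2/2\le r_{j+1}\le r_j^2$ for $j\ge1$, and $2p\le q\le p^2$. Therefore $p^{2^{j-1}}\le r_j\le p^{2^j}$ for $j\ge1$. Since $r_{k-1}<d\le r_k$ and $\theta\le1$, we obtain $\theta/4\le2^{-k}\le\theta$. This proves (3.6). ∎

## Examples

The first table shows the lower bounds of Theorem 3.4(i) for one stock and a generic appreciation rate.

| Hidden factors $d$ | 1 | 2 | 3–4 | 5–11 | 12–67 |
|---|---|---|---|---|---|
| Loss at least of order | $h^{1/2}$ | $h^{1/4}$ | $h^{1/8}$ | $h^{1/16}$ | $h^{1/32}$ |

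The second shows ranges where Theorem 3.4 gives the exact order, for four stocks and generic periodic coefficients.

| Hidden factors $d$ | 1–4 | 11–26 | 66–741 |
|---|---|---|---|
| Exact order of the loss | $h^{1/2}$ | $h^{1/4}$ | $h^{1/8}$ |

A risk premium that depends on the volatility of volatility appears in the equilibrium model of Bollerslev, Tauchen and Zhou [6]. The market (3.4) with $k=2$ is a bounded-coefficient model with this feature, and its loss has order $h^{1/4}$.

Additional quotes can help considerably. Suppose that $Y^1$ is also quoted in (3.4) and that $k\ge2$. The argument of Section A.4, started from $f_1=y^1\in\mathcal O_0$, gives the order $h^{2^{-(k-1)}}$. This is the square of the previous order.

Some global condition is necessary in Theorem 3.2. Take $0<\alpha<1$, one stock, and an independent Wiener process $Y$ started at zero. Let the volatility be $2+\cos y$, and choose $a$ so that $u^*=2+\sin y$. The depth is one. Under the equivalent measure that removes the drift of $\log S$, the pairs $(S,Y)$ and $(S,-Y)$ have the same law. Hence no function of the prices can approximate $\sin Y_t$, and by Lemma A.1 the loss does not vanish.

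## Conclusions

For smooth elliptic markets with bounded coefficients and proportions, the depth of the optimal strategy limits how fast discrete time performance can approach Merton's value. Under the identifiability condition it determines the exact order, and each additional level halves the exponent. This remains true when the continuous time strategy is myopic and can be computed from continuous prices alone. The slow rates are caused by sampling, since far fewer trades than observations suffice to attain them.

We have not identified the leading constants. Nor have we treated degenerate diffusions, jumps, or the rate of convergence to the partial information value when the depth is infinite.
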